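# Near-Optimal Planning for Cooperative Tasks with Short Time Windows and a Speed Margin: Quasi-Polynomial Algorithms and a Nearly Matching ETH Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly identical robots on a grid can find near-optimal plans for cooperative tasks with time windows. The team and the required crews may be arbitrarily large, and the value of a task is any monotone function of the service it receives. We assume that windows have bounded length and that obstacles stretch distances by a bounded factor. Our benchmark is the best plan that would remain feasible for slightly slower robots. For instances of size $N$, we obtain any fixed fraction below one of this benchmark in quasi-polynomial time. With one station and a small fraction of spare robots, the running time is $\exp((\log N)^{2+o(1)})$. We then show that the exponent 2 is optimal under the Exponential Time Hypothesis (ETH), even with one station, no obstacles and windows of one step. Under randomized ETH, it follows that no learning rule with polynomial-time updates always reaches near-optimal plans in polynomially many rounds. This includes best response and log-linear learning.

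## 1 Introduction

Many tasks in transport, inspection and emergency response are worthless unless enough robots arrive together. A good plan for such tasks must repeatedly merge robots into crews and split them again. This makes the plans of different robots strongly interdependent.

Yazıcıoğlu, Bhat and Aksaray [1] formulated this as the *distributed task execution* (DTE) problem and mapped it to a potential game. They showed that its equilibria can be arbitrarily poor, and that log-linear learning [2] selects optimal plans in the limit of long time and vanishing noise. Their simulations converged quickly, but they gave no bound on the convergence time. This leaves open how much time near-optimal planning requires, for their algorithms or for any others.

Routing with crews has mostly been treated by heuristics (e.g., [3,4]). Approximation algorithms are known when each robot performs a single task [5], and for timed requests that need several types of resources [6]. For a single vehicle with time windows, it is common to compare against a slower benchmark [7,8], as we do here. We know of no earlier approximation scheme for the DTE problem with an unbounded team.

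Let $N$ be the size of the instance, $n$ the number of robots, and $f^*_s$ the best value available to robots that are $s$ times slower. For the two algorithms below, the accuracy $\varepsilon$, the window length and the detour caused by obstacles are fixed. We prove the following.

1. For arbitrary stations and monotone value functions, a plan of value at least $(1-4\varepsilon)f^*_{1+\varepsilon}$ can be found in time $(n+1)^{O(\log^2N)}\mathrm{poly}(N)$ (Theorem 1).
2. With one station and $\lfloor\varepsilon n\rfloor$ spare robots, the time improves to $\exp(O(\log^2N\log\log N))$ (Theorem 2).
3. Under ETH, time $\exp(O(\log^2N/(\log\log N)^c))$ does not suffice for a certain constant accuracy, where $c$ is an absolute constant. This holds with one station, no obstacles, windows of one step, a small fraction of spare robots and any constant speed advantage (Theorem 3).

Thus the problem in item 2 has a quasi-polynomial approximation scheme but, under ETH, no polynomial one. The obstruction comes from cooperation. If the tasks in item 3 needed only one robot each, the problem would be a minimum-cost flow problem.

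Our algorithms build on Arora's shifted dissection [9] and on well-separated pairs [10], applied in space-time. Rounding the entries of a dynamic program is also a known idea (e.g., [11]). The difficulty in Theorem 2 is that robots lost to rounding would accumulate over time, and we avoid this by lending robots to regions and taking them back. Grid embeddings are a standard source of lower bounds for approximation schemes [12,13], and ETH has been used to separate quasi-polynomial from polynomial schemes for other problems [14,15]. The main idea in Theorem 3 is to build the wires of a grid embedding out of smaller copies of the whole instance. These copies make it unprofitable for a robot to leave its wire.

Section 2 states the problem and Section 3 collects the known results that we use. Section 4 replaces the action sets by a sparse network. Section 5 gives the algorithms, Section 6 proves the lower bound, and Section 7 concludes.

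## 2 Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the maximum norm and $x^+=\max\{x,0\}$. Logarithms are in base two.

### 2.2 Formulation

We use the model of [1]. Robots occupy the free cells of a two-dimensional grid, and any number may share a cell. In each step, a robot remains in place or moves to one of the at most eight adjacent free cells. Let $d(p,q)$ be the number of moves between two free cells. The *detour factor* $\kappa\ge1$ is a number such that
$$\|p-q\|\le d(p,q)\le\kappa\|p-q\|$$
for all free cells. Without obstacles, $\kappa=1$.

There are $n$ robots, of which $n_\sigma$ are assigned to station $\sigma$. Each robot must be at its own station at times $0$ and $T$.

A task $\tau_j$ has a location $\ell_j$, a window of consecutive steps in $\{0,\dots,T-1\}$, and a value function $v_j\ge0$. Windows at the same location are disjoint, and $w$ denotes the largest window length. A *stay* of $\tau_j$ is a point $(\ell_j,t)$ with $t$ in the window. A robot makes this stay if it is at $\ell_j$ at times $t$ and $t+1$.

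Let $\mathbf c_j$ list the numbers of robots that make each stay of $\tau_j$. The objective is
$$f=\sum_j v_j(\mathbf c_j),$$
where each $v_j$ is nondecreasing and otherwise arbitrary. A *threshold task* has a single stay, and yields its value exactly when a specified number of robots, its *crew*, make that stay.

The size $N\ge16$ bounds $n$, $T$, the number of tasks, the sides of the grid and the bit length of the values. Each $v_j$ can be evaluated in time $\mathrm{poly}(N)$.

### 2.3 Speed Margin

For $s\ge1$, define a strict partial order on space-time points by
$$(p,t)\prec_s(q,t')\iff s\,d(p,q)<t'-t.$$
A robot of station $\sigma$ can make the stays $a_1,\dots,a_r$ in this order exactly when
$$(\sigma,-1)\prec_s a_1\prec_s\dots\prec_s a_r\prec_s(\sigma,T)\tag{1}$$
holds with $s=1$. Additional stays never hurt, so a plan can be described by one chain (1) per robot.

A plan has *margin* $s$ if all its chains satisfy (1) for that $s$. This means that a trip of length $d$ is allowed at least $\lfloor sd\rfloor$ steps. Let $f_s^*$ be the best value with margin $s$. Then $f_1^*$ is the optimum of [1], and $f^*_{1+\varepsilon}$ is the best value that tolerates an $\varepsilon$ fraction of travel delay.

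Our first result shows that the margin costs little when a typical robot earns a value comparable to that of one task per step.

**Lemma 1.** *If all values are at most $\bar v$, then $f^*_{1+\varepsilon}\ge f_1^*-2\varepsilon n(T+1)\bar v$.*

*Proof.* Let $s=1+\varepsilon$. Take a feasible chain $a_0,\dots,a_{r+1}$, including its two ends, with times $t_i$. For $i<j$, the cells of $a_i$ and $a_j$ are at distance at most $t_j-t_i-(j-i)$. Hence $a_i\not\prec_s a_j$ implies $j-i\le\varepsilon(t_j-t_i)$.

Scan the stays in order, and delete each one that does not follow the last retained point under $\prec_s$. This deletes at most $\varepsilon(T+1)$ stays. Next, delete the first retained stay that does not precede $a_{r+1}$ under $\prec_s$, and all later stays. This deletes at most $\varepsilon(T+1)$ more. The result has margin $s$, and each deletion costs at most $\bar v$. ∎

Some restriction on the windows is needed if value functions are arbitrary.

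**Example 1.** Consider one robot and two adjacent cells, one of which is its station. Each cell has a task whose window is the whole episode, with $T=w=4k+1$. Only the $2k$ odd steps count. The first task has value 1 if it is served in at least $k$ of them. The second has value 1 if it is served in more than $k$ of them, or in every step of a hidden $k$-set.

Value 2 is attainable with any margin below 2, but only by using the hidden set. One evaluation excludes at most one candidate set. A deterministic algorithm that can only evaluate the value functions therefore needs $2^{\Omega(w)}$ evaluations to obtain more than half of the optimum.

## 3 Preliminaries

ETH states that 3-SAT has no algorithm whose running time is subexponential in the number of variables. Randomized ETH makes the same assertion for bounded-error algorithms. Let $\alpha(G)$ be the size of a largest independent set of a graph $G$.

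**Fact 1.** *Under ETH, there are constants $D\ge2$, $\gamma>0$ and $c_0$ with the following property. No algorithm running in time $\exp(O(E/\log^{c_0}E))$ estimates $\alpha(G)$ within additive error $\gamma E$ on all graphs with $E$ edges, maximum degree at most $D$ and no isolated vertices. The same holds for randomized algorithms under randomized ETH.*

This is the standard combination of sparsification [16], Dinur's PCP theorem with polylogarithmic blow-up [17], and the linear-size reductions to bounded-degree independent set [18]. Isolated vertices can be counted and removed.

**Fact 2 [19].** *Any permutation of tokens on a $q\times q$ mesh can be carried out in $3q$ rounds, each consisting of disjoint swaps of adjacent tokens. The rounds can be found in polynomial time.*

We also use two basic properties of flows. An integer flow in an acyclic network decomposes into paths. A feasible minimum-flow problem with integer lower bounds has an integer optimum.

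## 4 Action Space Design

The action sets in [1] list undominated trajectories and can be exponentially large. We instead construct a network whose paths represent trajectories, and in which few arcs cross the boundary of any region.

Fix $\varepsilon\in(0,1/2]$, and put $s=1+\varepsilon$ and $s'=1+\varepsilon/2$. Let $M$ be the least power of two with $M\ge108\kappa/\varepsilon$.

### 4.1 The Network

The *sites* are all stays and all points $(\sigma,-1)$ and $(\sigma,T)$. Choose $L=O(\log N)$ so that the sites, after translation, lie in $\{0,\dots,2^{L-1}-1\}^3$. Shift the coordinate system by a uniformly random vector from the same set.

A *cube of level $i$* is a dyadic cube of side $2^i$ that contains a site. The cubes form a tree, with a root at level $L$ and single sites at level $0$. The *index* of a cube is its lower corner divided by its side. Set
$$k_0=\min\{L,\lceil\log(w/\varepsilon)\rceil\},\qquad h=\lceil\log((6ML+2w)/\varepsilon)\rceil .$$

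For each cube $C$ of level $i$, choose a site $(p_C,t_C)$ in it. Two nodes $C^-$ and $C^+$ *belong* to $C$. They are placed at $(p_C,t_C-R_i)$ and $(p_C,t_C+R_i)$, where $R_i=6\kappa(2^i-1)$. The network $H$ has three kinds of arcs:

1. A *site arc* $a^-\to a^+$ for every site $a$.
2. *Tree arcs* $C^-\to C'^-$ and $C'^+\to C^+$ for every child $C'$ of $C$.
3. A *cross arc* $C^+\to C'^-$ for cubes of the same level $i$ whenever $C^+\prec_{s'}C'^-$, their indices differ by at most $M$ in each coordinate, and they lie in a common cube of level $\min\{i+h,L\}$.

A node is *inside* a cube $B$ if it belongs to $B$ or to a descendant of $B$. An arc *crosses* $B$ if exactly one of its ends is inside $B$.

**Lemma 2.** *The network $H$ is acyclic, and the sites whose site arcs lie on a path form a chain under $\prec_{s'}$. Each cube is crossed by at most $W=O(M^6(L+w)^2/\varepsilon^2)$ arcs.*

*Proof.* Two sites $(p,t)$ and $(q,t')$ in a cube of level $i\ge1$ satisfy
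$$s'd(p,q)+|t-t'|<3\kappa2^i=R_i-R_{i-1}.\tag{2}$$
So tree arcs increase under $\prec_{s'}$, as cross arcs do by definition. Site arcs join nodes at the same point, and no two of them are consecutive. This proves the first statement.

Let $B$ have level $k<L$. Two tree arcs cross it. A cross arc that crosses $B$ has a level $i$ with $k-h<i\le k$. Its inner cube is within $M$ indices of the surface of $B$. There are at most $6M4^{k-i}$ such cubes, and each meets $O(M^3)$ cross arcs. Summing over $i$ gives $O(M^44^h)$ arcs. ∎

### 4.2 Near-Optimal Plans in the Network

Call a task *safe* if it satisfies two conditions:

1. All its stays lie in one cube of level $k_0$.
2. For every $k$ with $h\le k<L$, all integer points within distance $M2^{k-h}$ of any one of its stays lie in the same level-$k$ cube as that stay.

The next result shows that most tasks are safe and that $H$ contains all the trips that they need.

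**Lemma 3.** *Each task is safe with probability at least $1-2\varepsilon$.*

*Moreover, let $a\prec_s b$ be sites, at least one of which is a stay of a safe task. Let $\Delta$ be their time difference, and let $i\ge0$ be the least integer with $\Delta\le M2^i$. Then $H$ has a path that climbs from $a^+$ to level $i$, takes one cross arc, and descends to $b^-$.*

*Proof.* At a level $k<L$, an interval of length $\lambda$ is cut with probability at most $\lambda/2^k$. The first condition therefore fails with probability at most $\varepsilon$. The second fails with probability at most
$$\sum_{k=h}^{L-1}\frac{6M2^{k-h}+w}{2^k}\le\frac{6ML+2w}{2^h}\le\varepsilon .$$

Let $C$ and $C'$ be the level-$i$ cubes of $a$ and $b$. Since $\|a-b\|=\Delta\le M2^i$, their indices differ by at most $M$. By safety, they share a cube of level $\min\{i+h,L\}$.

It remains to check that $C^+\prec_{s'}C'^-$. This is immediate for $i=0$. For $i\ge1$,
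$$s'd(p_C,p_{C'})<(s'/s)\Delta+4\kappa2^i,$$
while the time from $C^+$ to $C'^-$ is at least $\Delta-14\kappa2^i$. The claim follows from
$$(1-s'/s)\Delta\ge(\varepsilon/3)M2^{i-1}\ge18\kappa2^i.\qquad∎$$

Take an optimal plan with margin $s$. By Lemma 3, there is a shift for which the safe tasks carry at least $(1-2\varepsilon)f_s^*$ of its value. Delete the stays of all other tasks, and call the result the *reference plan*. Its chains still have margin $s$. Each chain that contains a stay is represented by a path in $H$.

## 5 Planning Algorithms

A *boundary vector* of a cube specifies the flow on the arcs that cross it. Both algorithms use the following procedure, with different lists of admissible boundary vectors.

> **Tree Planning**
>
> 1. For every shift, build the network and perform steps 2 and 3.
> 2. For each cube $B$ of level $k_0$ and each admissible boundary vector, find the best total value of the tasks contained in $B$, over all flows inside $B$ with this boundary.
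> 3. Proceed upwards. For each cube $B$ and each admissible boundary vector, maximize the sum of the children's recorded values. The maximum is over admissible vectors of the children that can be extended to a valid flow at the nodes belonging to $B$.
> 4. Take the best result at a root, recover its flow, and convert the flow into trajectories.

Once the boundary vectors are fixed, the flows inside different children are independent. The procedure therefore finds the best flow with admissible boundaries, where only tasks contained in a level-$k_0$ cube are counted. For each shift, it needs one upward and one downward pass of messages between nested regions.

### 5.1 Arbitrary Stations

Our first theorem uses no spare robots and allows any assignment of robots to stations.

**Theorem 1.** *For every $\varepsilon\in(0,1/2]$, a feasible plan of value at least $(1-4\varepsilon)f^*_{1+\varepsilon}$ can be computed in time*
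$$(n+1)^{(\kappa/\varepsilon)^{O(1/\varepsilon)}w^5\log^2N}\,\mathrm{poly}(N).$$

*Proof.* A flow does not record the station from which a robot came. We keep track of coarse groups of stations and repair the return trips afterwards.

*Groups.* Let $J=\lceil1/\varepsilon\rceil$. Put $\theta=\lfloor T/M^J\rfloor$ if this is at least $w$, and $\theta=1$ otherwise. Divide the grid into square tiles of side $\theta$.

Each tile has its own integer flow. For each station $\sigma$ in the tile, at most $n_\sigma$ units start at $(\sigma,-1)^-$ and at most $n_\sigma$ units end at $(\sigma,T)^+$. The flow may use only cubes of side at most $T+1$ that contain a site within distance $T+1$ of the tile. The number of robots making a stay is the total flow on its site arc.

The paths of the reference plan satisfy these restrictions. Each arc is available to at most
$$\Gamma=O((T/\theta+1)^2)=O(w^2M^{2J})$$
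tiles.

*Optimization.* Admit all integer boundary vectors with entries in $\{0,\dots,n\}$, one entry for each arc and each tile that may use it. A cube of level $k_0$ meets $O(M^3w^3/\varepsilon^3)$ arcs, so step 2 can enumerate their flows. In step 3, every relevant arc crosses $B$ or one of its at most eight children.

The running time is thus $(n+1)^{O(\Gamma(W+M^3w^3/\varepsilon^3))}\mathrm{poly}(N)$, which is within the stated bound. The resulting value is at least $(1-2\varepsilon)f^*_s$.

*Return trips.* Decompose the flows into paths. By Lemma 2, each path gives a chain under $\prec_{s'}$ from some $(\sigma,-1)$ to some $(\sigma',T)$, with both stations in one tile. If $\theta=1$, then $\sigma=\sigma'$ and we are done.

Otherwise, consider the $J$ time bands $[M^j\theta,M^{j+1}\theta)$ for $0\le j<J$. Each window meets at most two of them. So for some band $[\theta',M\theta')$, the tasks that meet it carry at most a $2\varepsilon$ fraction of the value. Delete the stays in this band. Each chain splits into a head before time $\theta'$ and a tail from time $M\theta'\le T$ onwards.

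Give each robot of station $\sigma$ at most one head starting at $(\sigma,-1)$ and at most one tail ending at $(\sigma,T)$. The bounds $n_\sigma$ allow all heads and tails to be assigned. A missing head or tail is replaced by the corresponding endpoint alone.

Let $(p,t)$ be the end of a robot's head and $(q,t')$ the start of its tail. Then $d(p,\sigma)\le t+1\le\theta'$. Also $d(\sigma',q)<(t'+1)/s'$ for some station $\sigma'$ in the same tile. Since
$$(1-1/s')(t'+1)\ge(\varepsilon/3)M\theta'\ge(2+\kappa)\theta',$$
we obtain
$$d(p,q)<(1+\kappa)\theta'+(t'+1)/s'\le t'+1-\theta'\le t'-t.$$
The joined chain is therefore feasible. The final value is at least $(1-2\varepsilon)^2f_s^*$. ∎

By Lemma 1, this plan also has value at least $(1-4\varepsilon)f_1^*-2\varepsilon n(T+1)\bar v$. That guarantee refers to the optimum without any margin.

### 5.2 One Station with Spare Robots

A boundary vector in Theorem 1 uses about $\log n$ bits per arc. We next show that a few spare robots reduce this to $O(\log\log N)$ bits on average.

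**Theorem 2.** *Fix $\varepsilon\in(0,1/2]$, $\kappa$ and $w$, and suppose that there is one station. A feasible plan for $\lfloor(1+\varepsilon)n\rfloor$ robots, with value at least $(1-2\varepsilon)$ times the value $f^*_{1+\varepsilon}$ for $n$ robots, can be computed in time $\exp(O(\log^2N\log\log N))$.*

*Proof.* We add arcs that lend robots to each cube, and use the loans to round its boundary vector. Flows may be fractional until the last step.

*Step 1: the extended network.* Keep a site arc only if its site is a stay $a$ with $(\sigma,-1)\prec_1a\prec_1(\sigma,T)$. Any chain of such stays is feasible for one robot. Move the two root nodes to times $-\infty$ and $+\infty$. We seek a flow of value at most $(1+\varepsilon)n$ between them.

For each cube $B$ of level $k$ with $k_0\le k<L$, let $A(B)$ be its ancestor at level $\min\{k+\log(4M),L\}$. Add nodes
$$y_B,\ y'_B\ \text{ at }(p_B,t_B-5\kappa M2^k),\qquad z_B,\ z'_B\ \text{ at }(p_B,t_B+5\kappa M2^k).$$
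The primed nodes belong to $B$, and the unprimed nodes belong to its parent. Add the arcs $y_B\to z_B$ and $y'_B\to z'_B$, and the *reserve arcs* $A(B)^-\to y_B$ and $z_B\to A(B)^+$. Only $O(M^3)$ reserve arcs cross any cube, so the bound $W$ remains valid with a larger constant.

Next, subdivide every arc that crosses $B$ by two consecutive nodes $u\to u'$. The node on the inner side belongs to $B$, and the other belongs to its parent. An arc that crosses several such cubes is subdivided for each of them, in order. Place the new nodes at the tail of a cross arc, at the child's end of a tree arc, and at the $y$ or $z$ end of a reserve arc.

Add an arc from $u$ to whichever of $z_B,z'_B$ is on its side. Add an arc to $u'$ from whichever of $y_B,y'_B$ is on its side. Finally, add $y_B\to y'_B$ and $z'_B\to z_B$. Now $B$ is crossed only by these last two arcs and by its at most $W$ arcs $u\to u'$.

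We check that the order is respected. A reserve arc at the root does so trivially. The other reserve arcs increase under $\prec_{s'}$ by (2), because
$$12\kappa M2^k+5\kappa M2^k\le6\kappa(4M2^k-1).$$
For a subdivision node $(p,t)$ of $B$, consider $s'd(p,p_B)+|t-t_B|$. It is at most $(3M+9)\kappa2^k$ on a tree or cross arc, and at most $(3+5M/2)\kappa2^k$ on a reserve arc. Both bounds are below $5\kappa M2^k$, so the node lies strictly between $y_B$ and $z_B$.

Thus every arc either increases under $\prec_{s'}$ or joins nodes at the same point. Arcs of the second kind form no cycle. The network is acyclic, and every path gives a feasible chain.

*Step 2: supplying the loans.* Let $\chi=4M^2+1$ and $\eta=\varepsilon/(4\chi L)$. Route the stays of each reference robot by Lemma 3, with one unit of flow that descends from the root and finally climbs back to it. Let $n_B$ be the number of reference robots with a stay in $B$.

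Color each cube by its two spatial indices modulo 2 and its time index modulo $\chi$. Fix a robot, a level $k$ with $k_0\le k<L$, and a color. Select one of the robot's stays in each visited cube of this level and color.

Two stays with the same time index are less than $2^k$ cells apart, so their spatial indices differ by at most one. The selected cubes therefore have distinct time indices. Consecutive selected stays are then more than $4M^22^k$ steps apart.

By Lemma 3, the path through the selected stays passes through $A(B)^-$ and $A(B)^+$ for every selected cube $B$. Replace the part between these nodes by
$$A(B)^-\to y_B\to z_B\to A(B)^+,$$
and send $\eta$ units along the resulting path. Do this for every robot, level and color.

Each robot adds at most $4\chi L\eta=\varepsilon$ units, so the total flow is at most $(1+\varepsilon)n$. The arc $y_B\to z_B$ carries exactly $\eta n_B$. A robot's paths cross $B$ only if the robot has a stay in $B$, so each arc crossing $B$ carries at most $2n_B$.

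*Step 3: rounding.* If $n_B=0$, the boundary vector of $B$ is zero. Otherwise let $\mu=\eta n_B/(2W)$. Round the flow on each arc $u\to u'$ of $B$ down to a multiple of $\mu$. Send the remainder from $u$ to the $z$ node on its side, and supply the same amount to $u'$ from the $y$ node on its side.

Let $\rho_{\rm in}$ and $\rho_{\rm out}$ be the total remainders on entering and leaving arcs. Both are at most $W\mu$. Assign the following flows:

| Arc | Flow |
|---|---|
| $y_B\to y'_B$ | $W\mu$ |
| $y_B\to z_B$ | $W\mu-\rho_{\rm out}$ |
| $y'_B\to z'_B$ | $W\mu-\rho_{\rm in}$ |
| $z'_B\to z_B$ | $W\mu-\rho_{\rm in}+\rho_{\rm out}$ |

These flows are nonnegative and restore conservation. The node $y_B$ still sends $2W\mu=\eta n_B$, and $z_B$ still receives this amount.

The total flow entering $B$ equals the total flow leaving it. Hence the flow on $z'_B\to z_B$ is also a multiple of $\mu$. No site arc and no other boundary is affected, so all cubes can be rounded independently.

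Each boundary vector is now specified by $n_B\in\{0,\dots,n\}$ and at most $W+2$ integers in $[0,4W/\eta]$. Admit all vectors of this form. Since $W=O(\log^2N)$, there are $\exp(O(\log^2N\log\log N))$ of them.

*Step 4: optimization.* In step 2 of Tree Planning, enumerate an integer count in $\{0,\dots,n\}$ for each of the $O(1)$ stays in the cube. Test by linear programming whether a flow with the given boundary can carry at least these counts, and compute the value from the counts. The extension test in step 3 is also a linear program.

We obtain counts of value at least $(1-2\varepsilon)f_s^*$, supported by a fractional flow of value at most $(1+\varepsilon)n$. Use the counts as lower bounds in a minimum-flow problem. Its integer optimum is at most $\lfloor(1+\varepsilon)n\rfloor$, and its paths give the required plan. ∎

## 6 Convergence Rate

We now show that the exponent in Theorem 2 cannot be improved, and derive the consequence for learning.

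**Theorem 3.** *Assume ETH. There are absolute constants $\delta>0$ and $c$ such that, for every fixed $s\ge1$, no algorithm running in time*
$$\exp\!\big(O(\log^2N/(\log\log N)^c)\big)$$
*always finds a feasible plan for $\lfloor(1+\delta)n\rfloor$ robots whose value is at least $(1-\delta)$ times the value $f_s^*$ for $n$ robots. This holds even with one station, no obstacles and only threshold tasks. Under randomized ETH, it also holds for bounded-error algorithms.*

Since $f_s^*$ is nonincreasing in $s$, we may assume that $s$ is an integer. Let $G$ be a graph as in Fact 1, and put $Q=4Ds$.

### 6.1 Wires

We first connect each edge of $G$ to its two endpoints by well-separated routes that take only $O(\sqrt E)$ steps.

**Lemma 4.** *There are integers $S=O(\sqrt E)$ and $r^*\in\{1,\dots,S\}$, and a wire $\pi_{e,v}:\{0,\dots,S+1\}\to\{0,\dots,S\}^2$ for each edge $e$ and endpoint $v$ of $e$, with these properties:*

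1. *Every wire satisfies $\|\pi(r+1)-\pi(r)\|\le D$.*
2. *The point $\pi_{e,v}(0)$ depends only on $e$, and $\pi_{e,v}(S+1)$ depends only on $v$. At each step $1,\dots,S$, all wires are at distinct points.*
3. *If two distinct wires are less than $Q$ apart at step $r$, then either $r<r^*$ and they share an edge, or $r>r^*$ and they share a vertex.*

*They can be constructed in polynomial time.*

*Proof.* Take a $q\times q$ mesh with spacing $4Q$, where $q=O(\sqrt E)$ is a multiple of $D$ and $q^2\ge2DE$. Split its rows into groups of $D$ consecutive mesh points. Assign a different group to each edge, and independently a different group to each vertex.

In the first phase, the wires of an edge start at the first point of its group. Wire $j\in\{0,1\}$ jumps to offset $j$ along the row. It then waits and moves at unit speed, so that all wires reach their offsets $4Qj$ at the same step $r^*=4QD$.

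The last phase is the reverse of this procedure, applied to the at most $D$ wires of each vertex. Different groups are at least $4Q$ apart, so both phases have the required properties.

Between these phases, permute the wires using the $3q$ rounds of Fact 2. A swap takes $6Q$ steps. One wire moves $Q$ sideways in the positive direction, both move $4Q$ past each other, and the first moves back. The two wires remain at least $Q$ apart. Each remains within $Q$ of the mesh edge being used, so it is at least $2Q$ from every other wire.

The total number of steps is $O(\sqrt E)$, and it exceeds all coordinates used. ∎

### 6.2 Recursive Blocks

A *block of depth $k$* is a set of threshold tasks whose stays lie in $\{0,\dots,b_k-1\}^3$. The block of depth $0$ is empty, with $b_0=1$. For $k\ge1$, put
$$b=b_{k-1},\qquad b_k=8Ds(S+2)b,\qquad u=E^{k-1},\qquad \nu=uS^{k-1}.$$
If a wire is at $z$ at step $r$, the *slot* $(z,r)$ is the space-time cube of side $b$ with lower corner
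$$\big(3bz,\ 3sb(S+1)+5Dsbr\big).$$
The block of depth $k$ consists of:

- a *start task* at the origin at time $0$, with crew $Eu$ and value $E\nu$;
- an *edge task* at the corner of the step-$0$ slot of each edge, with crew $u$ and value $\nu$;
- a translated copy of the block of depth $k-1$ in every slot at steps $1,\dots,S$;
- a *vertex task* at the corner of the step-$(S+1)$ slot of each vertex $v$, with crew $\deg(v)u$ and value $\nu$.

The slots have three geometric properties.

**(G1)** Under $\prec_s$, the start task precedes every step-$0$ slot, and each point of a slot precedes each point of the next slot on the same wire. In the first case, the distance is below $3b(S+1)$. In the second, the distance is below $4Db$ and the time difference exceeds $4Dsb$.

**(G2)** A robot can make stays in at most one slot of each step. Distinct slots of one step are more than $2b$ cells apart and last only $b$ time units.

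**(G3)** If a robot makes stays in slots $(z,r)$ and $(z',r+1)$, then the corresponding wires are less than $Q$ apart at step $r$. Indeed, feasibility gives $(3\|z-z'\|-1)b<(5Ds+1)b$. Hence $\|z-z'\|<3Ds$, and a wire moves at most $D$ in one step.

The next lemma shows that the value per robot reveals $\alpha(G)$. Robots may enter and leave the block anywhere. Put
$$\beta=2+\alpha(G)/E,$$
and note that $\beta\le3$ because $G$ has no isolated vertices.

**Lemma 5.** *In a block of depth $k$:*

*(a) $E^k$ robots following chains under $\prec_s$ can collect $k\beta E^kS^{k-1}$;*

*(b) any $x$ robots following chains under $\prec_1$ collect at most $(S+k\beta)xS^{k-1}$.*

*Proof.* We use induction. Both statements hold for $k=0$.

(a) Fix a largest independent set. All robots serve the start task and then split into $E$ squads of $u$ robots, one per edge. Each squad serves its edge task and follows one of the two wires of that edge. It chooses the endpoint in the independent set if there is one.

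A squad serves the $S$ copies on its wire inductively, and different squads use different copies. Every vertex of the independent set receives its full crew. By (G1), all chains respect $\prec_s$. The total value is
$$(2E+\alpha(G))\nu+ES(k-1)\beta uS^{k-2}=k\beta E^kS^{k-1}.$$

(b) Call a robot *regular* if it makes a stay in a slot at every step $1,\dots,S$. Let $y$ be the number of other robots. By (G2), there are at most $Sx-y$ pairs of a robot and a copy that it serves. By induction, the copies yield at most
$$(Sx-y)\big(S+(k-1)\beta\big)S^{k-2}\le\Big[\big(S+(k-1)\beta\big)x-y\Big]S^{k-1}.\tag{3}$$
It suffices to show that the start, edge and vertex tasks yield at most $(\beta x+y)S^{k-1}$. The term $y$ then cancels against (3).

Let $F$ be the set of completed edge tasks and $I$ the set of completed vertex tasks. By (G2), both $u|F|$ and $u|I|$ are at most $x$. If $x<Eu$, the start task is not completed, and these tasks yield at most $2xS^{k-1}$.

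Suppose now that $x\ge Eu$. A regular robot is on a unique wire $\pi_{e,v}$ at step $r^*$. By (G3) and Lemma 4, all its earlier slots belong to edge $e$, and all its later slots belong to vertex $v$. In particular, it can serve only the edge task of $e$ and the vertex task of $v$.

Let $x_e$ count the regular robots of edge $e$, together with the other robots that serve its edge task. Then $\sum_e x_e\le x$, and $x_e\ge u$ for $e\in F$. Hence
$$u|F|+\sum_e(x_e-u)^+\le x.\tag{4}$$

Let $E_1$ be the set of edges with at least one endpoint in $I$, and $E_2$ the set with both endpoints in $I$. Counting the crews of $I$ gives
$$u(|E_1|+|E_2|)=u\sum_{v\in I}\deg(v)\le\sum_{e\in E_1}x_e+y.$$
Therefore $u|E_2|\le\sum_e(x_e-u)^++y$.

Deleting one endpoint of each edge in $E_2$ makes $I$ independent, so $|I|\le\alpha(G)+|E_2|$. Together with (4), this yields
$$u(E+|F|+|I|)\le uE+u\alpha(G)+x+y\le\beta x+y.$$
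Multiplying by $S^{k-1}$ gives the required bound. ∎

*Proof of Theorem 3.* We may assume $\gamma\le1$. Let $\delta=\gamma/5$ and $K=\lceil S/\delta\rceil$. Place a block of depth $K$ in an obstacle-free grid of side $b_K$, and delay it by $sb_K$ steps. Take $T=(2s+1)b_K$, and put $n=E^K$ robots at one station. Every stay can be reached from the station, and left for it, with margin $s$.

Suppose that an algorithm returns a plan as in the theorem, with value $V$. Lemma 5 gives
$$(1-\delta)\beta\le\frac{V}{KnS^{K-1}}\le(1+\delta)(\beta+\delta).$$
This determines $\beta$ within $5\delta=\gamma$, and hence $\alpha(G)$ within $\gamma E$.

Each level multiplies the dimensions, the number of tasks, the crews and the values by at most a polynomial in $E$. Since $K=O(\sqrt E)$, the instance has size
$$N=\exp(O(\sqrt E\log E))$$
and can be written down in time $\mathrm{poly}(N)$. With $c=c_0+2$, the whole procedure takes time $\exp(O(E/\log^{c_0}E))$. This contradicts Fact 1. ∎

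### 6.3 Learning Dynamics

The lower bound applies to every choice of utilities and noise schedule that can be implemented efficiently.

**Corollary 1.** *Assume randomized ETH. Consider a learning rule whose initialization and rounds can each be simulated in polynomial time. On the instances of Theorem 3, it cannot always produce a plan of expected value at least $(1-\delta/2)f_1^*$ within $\exp(O(\log^2N/(\log\log N)^c))$ rounds.*

*Proof.* No plan has value above $f_1^*$. By Markov's inequality, such a rule would attain $(1-\delta)f_1^*$ with probability at least $1/2$. Taking the best of a few independent runs would contradict Theorem 3. ∎

Both algorithms of [1] are covered, although their action sets may be exponentially large. For threshold tasks, a robot's marginal utility is a sum over its stays. Its undominated actions are the maximal chains (1) with $s=1$, which are the paths between its two endpoints in the cover graph of $\prec_1$. A best response is a longest path in this acyclic graph. A log-linear update samples a weighted path, which dynamic programming does in polynomial time with exponentially small error.

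## 7 Conclusion

We showed that arbitrary monotone cooperative tasks admit near-optimal planning in quasi-polynomial time, given short windows, bounded detours and a small speed margin. For one station with a small fraction of spare robots, the complexity is $\exp((\log N)^{2\pm o(1)})$ under ETH, for every sufficiently small fixed accuracy. Under randomized ETH, the fast convergence observed in [1] therefore cannot hold for all instances. The constants in our algorithms are large, and we do not propose them as practical replacements for learning.

Several questions remain open. We do not know whether the multiplicative guarantee holds without a speed margin, or in environments with arbitrary detours. We also do not know whether the exponent 2 can be attained without spare robots. Finally, our hard instances use crews of many different sizes, so a polynomial-time scheme may exist when all crews are bounded.
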